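# The Large-Batch Generalization Gap in Distributed and Federated Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with large batches often generalizes worse than SGD. Dandi, Barba and Jaggi attributed this to the sequential use of different mini-batches, and proposed to imitate its effect in parallel. We determine how much sequential use is needed in stochastic convex optimization. Suppose that $n$ examples are split into $m$ mini-batches and the learner queries their gradients for $T$ rounds. For every fixed $m$, the optimal dimension-free excess risk is

$$\Theta\big(T^{-1/2+2^{-m-1}}+n^{-1/2}\big).$$

The lower bound holds for all randomized algorithms, with parallel queries at arbitrary points of the domain. To our knowledge, only the full-batch case $m=1$ was known. It follows that $(1+o(1))\log_2\log n$ mini-batches are necessary and sufficient to match both the risk and the step count of one-pass SGD.

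The batches must also be kept apart. For linear-span methods that hold out at most $k$ examples, the optimal rate is $(kT)^{-1/4}+n^{-1/2}$, even with per-example gradients. In particular, GradAlign and FedGA with generic step sizes do not improve on the worst-case rate of full-batch gradient descent.

## 1 Introduction

We consider learning from $m$ functions $f_1,\dots,f_m$, where $f_i$ is the average loss on one mini-batch or one client. The aim is a small population risk. Large batches make each gradient easy to parallelize, but they are observed to hurt generalization (Keskar et al. 2017).

Dandi, Barba and Jaggi (2022) located the advantage of SGD in its sequential structure: each mini-batch is evaluated at a point already moved by the others. Their algorithms GradAlign and FedGA reproduce the second-order effect of this structure. They evaluate every $\nabla f_i$ at its own displaced point and use all mini-batches in each update. This raises two questions:

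- How large can the batches be if we want the generalization of SGD?
- Can displacements replace the sequential use of the batches?

Stochastic convex optimization is a natural place to ask, because the large-batch gap is a theorem there. SGD reaches excess risk $\varepsilon$ in $O(\varepsilon^{-2})$ steps, while any method that sees only the full-batch gradient needs $\Omega(\varepsilon^{-4})$ (Amir et al. 2021a). That lower bound says nothing once the learner can query two batches separately, so it does not cover GradAlign.

We answer both questions in this setting. The optimal number of rounds is as follows.

| Mini-batches | 1 | 2 | 3 | fixed $m$ | $\log_2\log(1/\varepsilon)+O(1)$ |
|---|---|---|---|---|---|
| Rounds to reach risk $\varepsilon$ | $\varepsilon^{-4}$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-16/7}$ | $\varepsilon^{-2-2/(2^m-1)}$ | $\varepsilon^{-2}$ |

Our contributions are:

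1. We attain these rates with an algorithm that visits the batches one after another (Theorem 1).
2. We prove that no algorithm improves any of these exponents, however it places its queries and however large the batches are (Theorem 2). This is the main result.
3. We find the optimal trade-off between rounds and held-out examples for linear-span methods (Theorem 3). It shows that GradAlign and FedGA need $\Omega(\varepsilon^{-4})$ rounds for any number of mini-batches.

## 2 Related Work

Roberts (2021) and Smith et al. (2021) derived gradient-variance regularizers from the expansion of consecutive SGD steps. Dandi et al. (2022) turned this regularizer into parallel and federated algorithms, and Lan, Liu and Schäfer (2025) related it to the bootstrap. Geiping et al. (2022) closed the large-batch gap experimentally with explicit regularization. Wu et al. (2020) did so with random reweighting of the examples. Our results concern worst-case guarantees and do not contradict these expansions or experiments.

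In stochastic convex optimization, empirical risk minimizers can overfit (Shalev-Shwartz et al. 2009; Feldman 2016). Full-batch gradient descent has rate $T^{-1/4}+n^{-1/2}$ (Bassily et al. 2020; Amir, Koren and Livni 2021b). The closest earlier work is Amir et al. (2021a), who extended the lower bound to all full-batch methods. Later papers reduced the dimension required (Livni 2024; Schliserman, Sherman and Koren 2025) and treated multi-pass SGD (Vansover-Hager, Koren and Livni 2025). Those papers analyze specific algorithms.

From this literature we borrow the idea of encoding the sample in the iterate and steering it toward directions that only unseen examples penalize. We also use Nemirovski's max-function (Nemirovski 1994) and random embeddings (Woodworth and Srebro 2016). The new difficulty is that a second batch can detect those directions, and its gradients can cancel them.

Our algorithm is the iterative localization of Feldman, Koren and Talwar (2020), run with a doubly exponential schedule. It is also related to minibatch-prox (Wang, Wang and Srebro 2017).

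Exponents involving $2^{-m}$ appear in batched bandits and batched optimization (Perchet et al. 2016; Duchi, Ruan and Yun 2018). There, $m$ limits the rounds of adaptivity. Here the learner has $T$ adaptive rounds, and $m$ limits the number of distinct batches.

## 3 Setup

Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and $\Pi$ the projection onto it. An *instance* consists of:

- a distribution over examples $z$;
- convex, 1-Lipschitz losses $\ell(\cdot;z):\mathbb R^d\to\mathbb R$;
- a choice of subgradient $\nabla\ell(x;z)$ that depends only on $(x,z)$.

Write $F(x)=\mathbb E_z\,\ell(x;z)$. The *excess risk* of an output $x\in\mathbb B$ is $\mathbb E F(x)-\min_{\mathbb B}F$.

An i.i.d. sample $S$ of size $n$ is split into mini-batches $S_1,\dots,S_m$, whose sizes $n_1,\dots,n_m$ are fixed in advance. Put

$$f_i(x)=\frac1{n_i}\sum_{z\in S_i}\ell(x;z),\qquad \nabla f_i(x)=\frac1{n_i}\sum_{z\in S_i}\nabla\ell(x;z).$$

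An *$(m,T)$-method* runs for $T$ rounds. In each round it submits at most $Q$ pairs $(i,x)$ with $x\in\mathbb B$ and receives the vectors $\nabla f_i(x)$. Its queries and its output are arbitrary measurable functions of earlier answers and private randomness. The width $Q$ may be any number that does not depend on $d$. We write

$$\varepsilon_m(T)=T^{-1/2+2^{-m-1}}.$$

## 4 Analysis and Proposed Algorithms

Our upper bounds rest on one standard fact. A regularized run on a single batch may overfit, but it ends close to a point that does not. All proofs are in the Appendix.

**Lemma 1.** *Fix $c,u\in\mathbb B$ and $\lambda>0$, and let $\hat x$ minimize $f_i(x)+\frac\lambda2\|x-c\|^2$ over $\mathbb B$. Starting from $w_1=c$, set*

$$w_{t+1}=\Pi\Big[\big(1-\tfrac1t\big)w_t+\tfrac1t\big(c-\lambda^{-1}\nabla f_i(w_t)\big)\Big].\tag{1}$$

*Then*

$$\|w_{K+1}-\hat x\|\le\frac{2}{\lambda\sqrt K},\qquad \mathbb E F(\hat x)\le F(u)+\frac\lambda2\|u-c\|^2+\frac2{\lambda n_i}.$$

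### 4.1 Localization over $m$ Sequential Batches

Suppose that a good point lies within distance $b$ of the current iterate. With a fresh batch we can afford $\lambda=\varepsilon/b^2$. Lemma 1 then reduces the distance to a good point to about $b^2/(\varepsilon\sqrt T)$. Each new batch therefore squares the distance. A used batch cannot do this, because the center $c$ already depends on it.

**Algorithm 1: Sequential localization**

1. Input $T$ and $\varepsilon$. Set $x_0=0$ and $\rho=\varepsilon\sqrt T$.
2. For $j=1,\dots,m$:
   - Set $\lambda_j=2^j\varepsilon\rho^{2^j-2}$ and $T_j=\lceil T/(4j^2)\rceil$.
   - Let $x_j$ be the result of $T_j$ steps of (1) on $f_j$, with $c=x_{j-1}$ and $\lambda=\lambda_j$.
3. Return $x_m$.

**Theorem 1.** *Let $m\le T/2$, $N=\min_j j^2n_j$ and $\varepsilon=\max\{\varepsilon_m(T),N^{-1/2}\}$. Algorithm 1 makes at most $T$ mini-batch gradient queries in total and has excess risk at most $111\varepsilon$.*

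Equal batches give $N=n/m$. If $m\le n/2$, we can instead choose $n_j\ge n/(4j^2)$, which gives $N\ge n/4$.

### 4.2 Optimality under Parallel Computations

A general method can do much more than Algorithm 1. It can revisit batches, validate one batch against another, subtract their gradients, inject noise, or average many runs. None of this improves the exponent.

**Theorem 2.** *For all $m,T,Q$ and all batch sizes, there is a dimension $d$ in which every $(m,T)$-method has an instance with excess risk at least*

$$\frac{\varepsilon_m(T)}{21\,m\,2^{m/2}}.$$

*The losses of this instance are nonnegative and all vanish at one point of $\mathbb B$. The bound also holds if each answer comes with $b$ arbitrary extra bits, such as a rounded loss value. In that case $d$ also depends on $b$.*

The hard instance is built on a tree of depth $m$. Each node is labelled by a set of examples, and only examples outside that set penalize the node's coordinate. Progress at the root pushes mass into children labelled by the batches that were used.

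A held-out batch sees this mass and can remove it. Its gradients, however, push the mass one level down, to nodes whose labels now include that batch too. After at most $m$ levels, no batch is left to see it. The slopes are chosen so that moving mass down does not reduce the loss on a new example.

**Corollary 1.**

1. *For fixed $m$ and equal batches, the minimax excess risk of $(m,T)$-methods is $\Theta(\varepsilon_m(T)+n^{-1/2})$.*
2. *Excess risk $O(n^{-1/2})$ in $n$ rounds is attainable with $m=\lceil\log_2\log_2n\rceil$ batches, each of size $\Omega(n/(\log\log n)^2)$. It requires $m\ge\log_2\log n-\log_2\log\log n-O(1)$.*

Thus SGD's guarantee is compatible with batches that are almost as large as the whole sample.

### 4.3 Gradient Alignment and Federated Learning

With $m$ i.i.d. clients, Algorithm 1 passes the model between clients only $m-1$ times. Theorem 2 shows that, with full local gradients, unlimited communication cannot improve the exponent.

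GradAlign and FedGA instead bring in all the data from the first update. To study such methods, we now allow per-example gradients and any finite number of queries per round.

In a *span method*, each query and the output is a linear combination of per-example gradients from earlier rounds. The coefficients may be adaptive and random. The *weight* of an example in such a point is the sum of the coefficients on its gradients. The point *involves* the example if that weight is nonzero.

The method *holds out at most $k$ examples* if every query either

- involves at least $n-k$ examples, in which case it may lie anywhere in $\mathbb R^d$; or
- lies in $\mathbb B$ and involves at most $k$ examples.

The second case permits initial queries, such as $x=0$.

**Theorem 3.** *For $1\le k\le T$ and every $n$, there is an instance on which every $T$-round span method that holds out at most $k$ examples has excess risk at least $(kT)^{-1/4}/100$. Conversely, if $k\le\min\{T,n\}/2$, some such method has excess risk $O((kT)^{-1/4}+n^{-1/2})$ on all instances.*

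**GradAlign.** Take $m\ge2$ equal batches, let $f=\frac1m\sum_if_i$, and start from zero. The update of Dandi et al. is

$$x\leftarrow x-\frac\alpha m\sum_{i=1}^m\nabla f_i\big(x-\beta(\nabla f(x)-\nabla f_i(x))\big).$$

After $s$ updates, every example has weight $-s\alpha/n$ in $x$. In the $i$-th displaced point, the weight is $(-s\alpha+(m-1)\beta)/n$ on $S_i$ and $(-s\alpha-\beta)/n$ elsewhere. If $\beta/\alpha$ is irrational, these weights never vanish.

**FedGA.** At a local iterate, every weight has the form $q\alpha+q'\beta$, with $q$ rational and $q'\in\{(m-1)/n,-1/n\}$. If the local steps of the first communication round visit every example, all weights at later server iterates are negative.

Theorem 3 with $k=1$ now gives the following.

**Corollary 2.** *Under these conditions, with $\alpha,\beta>0$ and $\beta/\alpha$ irrational, GradAlign and FedGA have worst-case excess risk $\Omega(T^{-1/4})$ after $T$ sequential gradient evaluations. This holds for every $m\ge2$ and $n$, and for any average of the iterates projected onto $\mathbb B$.*

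**Averaging over orderings.** The regularizer behind GradAlign comes from averaging SGD over orderings of the data. One might hope that a higher-order symmetric scheme would do better.

Call a span method symmetric if its queries lie in $\mathbb B$ and, in each round, the family of sets of involved examples is invariant under permutations of the sample. One query involving $s$ examples then forces $\binom ns$ queries. So a symmetric method of width below $\binom n{k+1}$, with $k+1\le n/2$, holds out at most $k$ examples. By Theorem 3, reaching risk $O(n^{-1/2})$ in $n$ rounds requires width $2^{\Omega(n)}$.

## 5 Future Work

Natural next steps are to prove Theorem 2 in polynomial dimension, to allow exact loss values, and to find how the rates change with a finite smoothness constant. It would also be useful to test whether a few large batches, used in sequence with increasing proximal regularization, narrow the gap for neural networks.

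## A Appendix

### A.1 Sequential Localization

**Proof of Lemma 1.** By optimality, there is $\hat g\in\partial f_i(\hat x)$ such that $\hat x$ is a fixed point of (1) for every $t$, with $\hat g$ in place of the gradient. Projection is nonexpansive, subgradients are monotone, and $\|\nabla f_i(w_t)-\hat g\|\le2$. Hence

$$t^2\|w_{t+1}-\hat x\|^2\le(t-1)^2\|w_t-\hat x\|^2+4/\lambda^2.$$

Summing over $t\le K$ gives the first claim.

Let $\hat x'$ be the minimizer after one example is replaced. Adding the two strong convexity inequalities gives $\lambda\|\hat x-\hat x'\|^2\le\frac2{n_i}\|\hat x-\hat x'\|$. Exchanging that example with an independent test example (Bousquet and Elisseeff 2002) yields

$$\mathbb E[F(\hat x)-f_i(\hat x)]\le 2/(\lambda n_i).$$

Finally, $f_i(\hat x)\le f_i(u)+\frac\lambda2\|u-c\|^2$ and $\mathbb Ef_i(u)=F(u)$. ∎

**Proof of Theorem 1.** The number of queries is $\sum_jT_j\le\pi^2T/24+m\le T$.

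Let $\hat x_j$ be the exact minimizer in stage $j$, and let $\hat x_0$ minimize $F$ on $\mathbb B$. Condition on $S_1,\dots,S_{j-1}$ and apply Lemma 1 with $u=\hat x_{j-1}$. Summing over the stages gives

$$\mathbb EF(x_m)-F(\hat x_0)\le\frac{\lambda_1}2+\sum_{j=1}^{m-1}\frac{8j^2\lambda_{j+1}}{\lambda_j^2T}+\sum_{j=1}^m\frac2{\lambda_jn_j}+\frac{4m}{\lambda_m\sqrt T},$$

where the last term bounds $\|x_m-\hat x_m\|$. We bound the four terms, using $\sum_jj^22^{-j}=6$.

- The first equals $\varepsilon$.
- The second is at most $96\varepsilon$, since $\lambda_{j+1}/\lambda_j^2=2^{1-j}\varepsilon T$.
- The third is at most $12\varepsilon$, since $\rho\ge1$ and $n_j\ge1/(j^2\varepsilon^2)$.
- The fourth equals $4m2^{-m}\rho^{1-2^m}$. This is at most $2\varepsilon$, since $\rho^{2^m}\ge\sqrt T$. ∎

### A.2 The Lower Bound for $m$ Mini-Batches

#### Construction

Examples are uniform on $Z=\{1,\dots,10n^2\}$. Set

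$$D=2^mT,\qquad \sigma_j=D^{-1/2+2^{j-m-1}}\quad(0\le j\le m).$$

Then $\sigma_j\le1$ and $\sigma_{j+1}=\sqrt D\,\sigma_j^2$. We also use the small constants

$$\tau=\frac{\sigma_0}{8(m+1)D^{m/2}},\qquad \delta=\frac{\tau}{2(n+1)|Z|^2},\qquad \eta=\frac\delta{|Z|T},$$

and a threshold $\theta\in[\tau,2\tau]$ that will later be random.

A *node* of depth $|\nu|=j\le m$ is a sequence $\nu=((C_1,t_1),\dots,(C_j,t_j))$. Here $C_1,\dots,C_j$ are disjoint nonempty subsets of $Z$, and $t_1,\dots,t_j\in\{1,\dots,T\}$. Let $A(\nu)=C_1\cup\dots\cup C_j$. The root $o$ is the empty sequence.

Each node has coordinates $h_\nu$, $a_\nu$ and $(y_{\nu,z})_{z\in Z}$. Together they form a point $x\in\mathbb R^{d_0}$.

For a node $\nu$ of depth $j$, an example $z$, and a child $\nu'=(\nu,(C,t))$, define the affine functions

$$P_{\nu,z}(x)=\sigma_j\big(\mathbf 1_{\nu=o}+h_\nu-a_\nu-y_{\nu,z}\big)-\theta,$$

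$$R_{\nu'}(x)=\sigma_j\Big(a_\nu+\frac1{|C|}\sum_{z\in C}y_{\nu,z}\Big)-h_{\nu'}-\tau+\delta|C|-\eta t.$$

Descending on $P$ moves mass from $h_\nu$ to $a_\nu$ and records in $y$ which examples were used. Descending on $R$ moves that mass to a child selected by this record.

If $\nu$ has children, let $R^*_\nu$ be the maximum of $R_{\nu'}$ over them. For a finite family of reals, let $\operatorname{top}_K$ be the largest sum of at most $K$ members, with the empty sum allowed. The loss is

$$\ell(x;z)=\frac1{7m}\sum_{j=0}^mD^{-j/2}\Big[\operatorname{top}_{D^j}\big\{P_{\nu,z}(x):|\nu|=j,\ z\notin A(\nu)\big\}+2\operatorname{top}_{D^j}\big\{R_\nu^*(x):|\nu|=j\big\}\Big].\tag{2}$$

This is a nonnegative maximum of finitely many affine functions. Let $\nabla\ell(x;z)$ be the gradient of a maximizing one, with ties broken by any fixed rule.

Each $P$ and $R$ is $\sqrt3$-Lipschitz. Within a single top term, different nodes $\nu$ use disjoint coordinates. Each top term multiplied by $D^{-j/2}$ is therefore $\sqrt3$-Lipschitz. There is no $R$-term at depth $m$, so $\ell$ has Lipschitz constant at most $\sqrt3(3m+1)/(7m)\le1$.

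At the point with $h_o=-1$ and all other coordinates zero, every $P$ and $R$ is negative. All losses vanish there.

#### The subspaces available to the learner

Fix a sample with distinct examples. Call a node *$r$-visible* if each of its sets $C$ is a union of mini-batches and each of its indices $t$ is at most $r$. For $r\le T$, at most $D^j$ nodes of depth $j$ are $r$-visible.

Let $V_r$ be the span of the following vectors, as $\nu$ ranges over the $r$-visible nodes:

$$\nabla R_\nu\quad(\nu\ne o),\qquad\qquad p_{\nu,i}=\frac1{n_i}\sum_{z\in S_i}\nabla P_{\nu,z}\quad(S_i\cap A(\nu)=\emptyset).$$

These spaces increase with $r$ and do not depend on $\theta$. Inspecting the generators shows that every point of $V_r$ has three properties:

- **(a)** All coordinates of nodes that are not $r$-visible vanish.
- **(b)** The map $z\mapsto y_{\nu,z}$ is constant on each mini-batch and vanishes outside $S\setminus A(\nu)$.
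- **(c)** $a_\nu=\sum_zy_{\nu,z}$.

**Lemma 2.** *If $x\in V_T$ and $z\notin S$, then $\ell(x;z)\ge\sigma_0/(14m)$.*

*Proof.* Put $\phi_j=D^{-j/2}\sigma_j$, so that $\phi_{j+1}=\sigma_j\phi_j$. Consider the linear functional

$$\Phi(x)=\sum_{\nu\ T\text{-visible}}\phi_{|\nu|}\,(h_\nu+a_\nu).$$

It vanishes on each $p_{\nu,i}$. On $\nabla R_{\nu'}$, for a $T$-visible $\nu'$ of depth $j+1$, it equals $\sigma_j\phi_j-\phi_{j+1}=0$. Hence $\Phi=0$ on $V_T$.

Let $\nu$ be $T$-visible of depth $j$. Then $z\notin A(\nu)$ and $y_{\nu,z}=0$. If $j<m$, the child $(\nu,(\{z\},1))$ has zero $h$-coordinate by (a), so $R_\nu^*(x)\ge\sigma_ja_\nu-\tau$. If $j=m$, then $A(\nu)=S$, so $a_\nu=0$ by (b) and (c).

Selecting all $T$-visible nodes in each top term of (2) gives

$$7m\,\ell(x;z)\ge\sigma_0+\Phi(x)-(\theta+2\tau)\sum_{j=0}^mD^{j/2}\ge\sigma_0/2.\qquad∎$$

**Lemma 3.** *Let $0\le r<T$ and $x\in V_r$. If a child $\nu'$ of $\nu$ is not $(r+1)$-visible, then*

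$$R_{\nu'}(x)\le\max\{0,R_\nu^*(x)\}-\eta.$$

*Proof.* Write $\nu'=(\nu,(C,t))$ and $j=|\nu|$. We may assume $R_{\nu'}(x)>-\eta$. By (a), $h_{\nu'}=0$, so

$$\sigma_j\Big(a_\nu+\frac1{|C|}\sum_{z\in C}y_{\nu,z}\Big)\ge\tau-\delta|Z|\ge\tau/2.$$

In particular, $\nu$ is $r$-visible. Let $M=\max_zy_{\nu,z}\ge0$. Properties (b) and (c) give $\sigma_j(n+1)M\ge\tau/2$. They also show that $M$ is attained on a whole batch $S_i$ disjoint from $A(\nu)$.

For nonempty $E\subseteq Z\setminus A(\nu)$, define

$$\psi(E)=\frac{\sigma_j}{|E|}\sum_{z\in E}y_{\nu,z}+\delta|E|.$$

We claim that

$$E\text{ is not a union of mini-batches}\quad\Longrightarrow\quad\psi(E)\le\max\psi-\delta/|Z|.\tag{3}$$

Suppose first that $E$ contains an example outside $S$. Then $\psi(E)\le\sigma_jM(1-1/|Z|)+\delta|Z|$. Our choice of $\delta$ ensures $\sigma_jM/|Z|\ge\delta|Z|$. Therefore $\psi(E)\le\sigma_jM\le\psi(S_i)-\delta$.

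Otherwise, some batch contains both an example $z\in E$ and an example $z'\notin E$. Their $y$-coordinates agree by (b). With $s=|E|$, direct calculation gives

$$(s-1)\psi(E\setminus\{z\})+(s+1)\psi(E\cup\{z'\})=2s\,\psi(E)+2\delta,$$

where the first term is read as zero if $s=1$. One of the two sets thus has value at least $\psi(E)+\delta/s$. This proves (3).

Every child of $\nu$ with index $r+1$ has zero $h$-coordinate, by (a). There are two cases.

- If $C$ is a union of mini-batches, then $t\ge r+2$. The child given by $(C,r+1)$ exceeds $R_{\nu'}(x)$ by at least $\eta$.
- If not, let $E$ maximize $\psi$. By (3), the child given by $(E,r+1)$ exceeds $R_{\nu'}(x)$ by at least $\delta/|Z|-\eta(T-1)=\eta$. ∎

Fix $0<\zeta\le\eta/4$. Call $x$ *clear* if $|P_{\nu,z}(x)|>2\zeta$ for all $\nu$ and $z$.

**Lemma 4.** *Let $0\le r<T$. If $x$ is clear and $\operatorname{dist}(x,V_r)\le\zeta$, then $\nabla f_i(x)\in V_{r+1}$ for every $i$.*

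*Proof.* We treat the $R$-terms first. Since $2\sqrt3\zeta<\eta$, Lemma 3 gives $R_{\nu'}(x)<\max\{0,R^*_\nu(x)\}$ whenever $\nu'$ is not $(r+1)$-visible. A maximizing affine piece of (2) cannot use such a child, because dropping it or switching to a sibling would increase the value. So the $R$-terms contribute a vector in $V_{r+1}$.

For the $P$-terms, if $\nu$ is not $r$-visible, then $P_{\nu,z}(x)\le-\theta+\sqrt3\zeta<0$. At most $D^j$ entries at depth $j$ are thus positive, and none is zero. The top term selects exactly the positive ones.

Now let $\nu$ be $r$-visible and let $z,z'\in S_i$. Either both lie in $A(\nu)$ or neither does. By (b), $|P_{\nu,z}(x)-P_{\nu,z'}(x)|\le\sqrt2\zeta$. Since $x$ is clear, the two values have the same sign. All examples of $S_i$ therefore select the same nodes, and their average contribution is a combination of the vectors $p_{\nu,i}\in V_r$. ∎

#### Proof of Theorem 2

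Let $U\in\mathbb R^{d\times d_0}$ be uniformly random with orthonormal columns. Independently, let $\theta$ be uniform on $[\tau,2\tau]$. The instance has losses $x\mapsto\ell(U^\top x;z)$, with subgradients $U\nabla\ell(U^\top x;z)$.

Fix a sample with distinct examples and fix the method's random seed. We may assume that every round has exactly $Q$ queries. Each answer has the form $Ug$, where $g$ belongs to a finite set $\mathcal G\subset\mathbb R^{d_0}$. This set does not depend on $U$, $\theta$ or $d$.

A *script of length $r\le T$* assigns, to each query position in each round $s\le r$, a vector $g\in\mathcal G\cap V_s$ and a string of $b$ bits. Feed the vectors $Ug$ and the strings to the method. This determines its queries in round $r+1$, or its output if $r=T$. Call these the points of the script.

The total number of points over all scripts is at most some $J$ depending only on $n,m,T,Q,b$. A point $x$ of a script of length $r$ does not depend on $\theta$. It depends on $U$ only through the restriction $U|_{V_r}$. We bound two bad events for such a point.

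1. Given $U|_{V_r}$, the restriction of $U$ to $V_r^\perp$ is a uniformly random isometry into $(UV_r)^\perp$. Since $\|x\|\le1$, Markov's inequality gives
$$\Pr\big[\operatorname{dist}(U^\top x,V_r)>\zeta\big]\le\frac{d_0}{(d-d_0)\zeta^2}.$$
2. Given $U$, each of the at most $d_0$ values $P_{\nu,z}(U^\top x)$ is uniform on an interval of length $\tau$. Hence
$$\Pr\big[U^\top x\text{ is not clear}\big]\le4\zeta d_0/\tau.$$

Choose $\zeta\le\min\{\eta/4,\sigma_0/(140m)\}$ so that the second bound is at most $1/(20J)$. Then choose $d$ so that the first is at most $1/(20J)$. With probability at least $0.9$, neither event occurs for any point of any script.

On this event, Lemma 4 and induction on the rounds show that the actual transcript is a script. The output $x$ therefore satisfies $\operatorname{dist}(U^\top x,V_T)\le\zeta$. At least $90\%$ of $Z$ lies outside $S$, so Lemma 2 gives

$$F(x)\ge0.9\,\frac{\sigma_0}{14m}-\zeta\ge0.8\,\frac{\sigma_0}{14m}.$$

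The examples are distinct with probability at least $0.95$, and $F\ge0=\min_{\mathbb B}F$. The excess risk averaged over $(U,\theta)$ is thus at least $\sigma_0/(21m)$. Some fixed pair $(U,\theta)$ achieves this bound. Finally, $\sigma_0\ge2^{-m/2}\varepsilon_m(T)$. ∎

**Proof of Corollary 1.** Part 1 combines Theorems 1 and 2 with the classical fact that every learner given $n$ examples has worst-case excess risk $\Omega(n^{-1/2})$ (Nemirovski and Yudin 1983).

For part 2, the stated $m$ gives $\varepsilon_m(n)\le\sqrt{2/n}$, and we apply Theorem 1 with $n_j\ge n/(4j^2)$. Conversely, risk $O(n^{-1/2})$ and Theorem 2 force $n^{2^{-m-1}}=O(m2^{m/2})$. This means $\log n=O(m2^m)$, which gives the bound on $m$. ∎

### A.3 Held-Out Examples: Theorem 3

#### Construction

Set $p=1/(k+1)$ and $\varepsilon=(kT)^{-1/4}/12$. Examples are uniform on a finite set $Z$ with $|Z|\ge\max\{10n^2,\ n+k+1,\ 40n/\varepsilon\}$.

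On $\{1,\dots,T\}\times2^Z$, define the measure $\pi(t,B)=p^{|B|}(1-p)^{n-|B|}$. For each $A\subseteq Z$,

$$\pi(\{t\}\times2^A)=(1-p)^{n-|A|}.\tag{4}$$

The parameter is $x=(u,v,y,h)$ in the Euclidean space $\mathbb R\times\mathbb R\times\mathbb R^Z\times L^2(\pi)$. The operator

$$(E_zh)(t,B)=(1-p)\,h(t,B\setminus\{z\})+p\,h(t,B\cup\{z\})$$

is an orthogonal projection that preserves $\int h\,d\pi$. With $s(x)=\varepsilon(u-v-\frac14)$, define

$$\Psi(x)=\max\Big\{\int g\,(s(x)+h)\,d\pi:\ 0\le g\le3,\ \int g\,d\pi\le1\Big\},$$

$$\ell(x;z)=-\varepsilon u-y_z+\Psi(x)+\|h-E_zh\|.$$

This loss is convex. Let $g$ be a maximizer in $\Psi$, with mass $\mu=\int g\,d\pi$. Let $q$ be the unit vector along $h-E_zh$, or zero if that difference vanishes. Then

$$\big(-\varepsilon+\varepsilon\mu,\ -\varepsilon\mu,\ -e_z,\ g+q\big)\tag{5}$$

is a subgradient. Since $\|g\|^2\le3$, its norm is at most $3$. We divide the loss by $3$ at the end.

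Put $H=\{h>0\}$ and $A=\operatorname{supp}y$. The maximizer $g$ is chosen as follows.

1. If $s(x)\le0$ or $\pi(H)\ge1/3$, take a maximizer supported on $H$. One exists: in the first case $s+h\le0$ outside $H$, and in the second case $H$ can hold all the mass.
2. Otherwise, suppose that $|A|\ge n-k$ and $h(t,\cdot)\equiv0$ for some $t$. Take the least such $t$. Set $g=3$ on $H$, and spread the remaining mass $1-3\pi(H)$ with constant density on $\{t\}\times2^A$. By (4), this density is at most $(1-p)^{-k}<3$. The choice is optimal, because $s>0$ and $s+h\le s$ outside $H$.
3. In all remaining cases, take any maximizer.

#### Lower bound

Condition on the examples being distinct, which has probability at least $0.95$. We claim that every linear combination of the answers from the first $r$ rounds satisfies

$$\operatorname{supp}y\subseteq S,\quad \operatorname{supp}h\subseteq\{1,\dots,r\}\times2^S,\quad v=-\varepsilon\int h\,d\pi,\quad u+v=\varepsilon\sum_zy_z.\tag{6}$$

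The first, third and fourth conditions follow from (5), since $\int q\,d\pi=0$. Equation (5) also shows that $\operatorname{supp}y$ is exactly the set of involved examples.

We prove the second condition by induction. Consider a query in round $r+1\le T$. For $z\in S$, the operator $E_z$ preserves the support condition, so only $g$ needs checking. Rules 1 and 2 keep $g$ inside $\{1,\dots,r+1\}\times2^S$.

Since $h(r+1,\cdot)\equiv0$, rule 3 could apply only to a query in $\mathbb B$ with $|A|\le k$, $\pi(H)<1/3$ and $s(x)>0$. For such a query, (6) and Cauchy–Schwarz give

$$u-v=\varepsilon\sum_zy_z+2\varepsilon\int h\,d\pi\le\varepsilon\sqrt k+2\varepsilon\le3\varepsilon\sqrt k\le\tfrac14,$$

where the last step uses $k\le T$. This contradicts $s(x)>0$, and (6) follows.

Now let $x\in\mathbb B$ be the output, and let $z\notin S$. We use three facts.

- The support condition gives $\|h-E_zh\|=\sqrt p\,\|h\|$.
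- By (4), $|\int h\,d\pi|\le\sqrt T\,\|h\|$.
- The pairs $(t,B)$ with $B\not\subseteq S$ have total measure at least $e-1$, and $h$ vanishes on them. Hence $\Psi(x)\ge s(x)$.

Therefore

$$\ell(x;z)\ge-\frac\varepsilon4-\varepsilon v+\sqrt p\,\|h\|\ge-\frac\varepsilon4+\big(\sqrt p-\varepsilon^2\sqrt T\big)\|h\|\ge-\frac\varepsilon4.$$

For $z\in S$ we have $\ell(x;z)\ge-2$. Thus $F(x)\ge-\varepsilon/4-2n/|Z|\ge-0.3\varepsilon$.

The point with $u=v=1/\sqrt2$, $y=0$ and $h=0$ has risk $-\varepsilon/\sqrt2$. After dividing the loss by $3$, the excess risk is at least $0.95\cdot0.4\varepsilon/3\ge(kT)^{-1/4}/100$.

#### Upper bound

Run (1) on the first $n-k$ examples for $\lceil T/2\rceil$ steps, with $c=0$ and $\lambda=(kT)^{-1/4}+n^{-1/2}$. By Lemma 1, the result is within $\Delta=2\sqrt2/(\lambda\sqrt T)$ of a point $\hat x$ whose excess risk is at most $\lambda/2+4/(\lambda n)$.

From there, make one pass of projected SGD over the remaining $k$ examples, with step size $\Delta/\sqrt k$, and average the iterates. Telescoping the squared distance to $\hat x$ shows that this adds at most $\Delta/\sqrt k$ to the expected risk. The total is $O((kT)^{-1/4}+n^{-1/2})$.

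All queries lie in $\mathbb B$, and the first $n-k$ examples always have a common weight. Each query thus involves at least $n-k$ examples or at most $k$. ∎

### A.4 Limitations

The lower bounds use nonsmooth losses in exponentially large dimension. They rule out better dimension-free guarantees, but they do not describe typical behavior.

Theorem 2 assumes a fixed partition of the data, so it does not cover reshuffling examples between batches. It allows loss values at any fixed finite precision, whereas Amir et al. (2021a) allow exact values when $m=1$. Its constant differs from that of Theorem 1 by a factor $O(m2^{m/2})$.

Theorem 3 is restricted to span methods and relies on the stated choice of subgradients.
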